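# An Exact Threshold for Stationary Points of Spherical Smoothing in Stochastic Nonconvex Nonsmooth Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether stationary points can be found when a $G$-Lipschitz loss on $\mathbb R^d$ is averaged over a sphere of radius $\delta$ and a convex regularizer is added. The answer changes exactly at accuracy $\kappa_dG$, where $\kappa_d\sim\sqrt{2/(\pi d)}$ is the mean absolute coordinate of a random unit vector. Above this value, polynomially many stochastic function evaluations suffice. Below it, no finite number of evaluations suffices, even without noise. Nevertheless, a point within distance $\nu$ of an $\epsilon$-stationary point can still be found with $\widetilde{\mathcal O}(d^{3/2}\delta^{-1}\epsilon^{-3}+\epsilon^{-2}\log^3(\delta/\nu))$ evaluations, and a term of order $\epsilon^{-2}\log(1/\nu)$ is necessary. For general Lipschitz functions this task needs exponentially many queries. Finally, we determine the threshold for every smoothing distribution with a density on a submanifold.

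## 1 Introduction

We consider the composite problem

$$\min_{x\in\mathbb R^d}\ \phi(x):=F(x)+h(x),\qquad F(x)=\mathbb E_\xi[f_\xi(x)],\tag{1}$$

with Lipschitz functions $f_\xi$ and a convex regularizer $h$, together with its spherical smoothing

$$\min_{x\in\mathbb R^d}\ \Phi(x):=F_\delta(x)+h(x),\qquad F_\delta(x)=\mathbb E_u[F(x+\delta u)],\tag{2}$$

where $u$ is uniform on the unit sphere. The function $F_\delta$ is the loss under a random perturbation of fixed length. It also appears as the average-direction objective in sharpness-aware training (Wen et al., 2023).

Chen, Yu and Huang (2025) introduce two stationarity notions for (1): proximal Goldstein stationary points (PGSP) and conditional gradient Goldstein stationary points (CGGSP). They show that the versions with Goldstein radius zero are intractable for (1). They then state their convergence rates in terms of these same zero-radius measures for (2).

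Those statements use the Lipschitz continuity of $\nabla F_\delta$, quoted from Lin et al. (2022), who prove it for the average over the *ball*. Reading $F_\delta$ as the ball average removes the discrepancy, so the Goldstein guarantees for (1) are not at stake. The spherical average, however, need not be differentiable, or even weakly convex. This leaves a question that, to our knowledge, has not been studied:

> Does averaging over a sphere make stationary points of a Lipschitz composite problem tractable?

We show that the answer is governed by the constant

$$\kappa_d:=\mathbb E|u_1|=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}\in\Big[\sqrt{\tfrac{2}{\pi d}},\ \tfrac1{\sqrt d}\Big].$$

A PGSP of (2) can be found at every accuracy above $\kappa_dG$ and at no accuracy below it. For CGGSP the threshold is $\kappa_dGR$, where $R$ is the radius associated with the regularizer.

Below the threshold, we can still get very close to a stationary point. The reason is that $F_\delta$ can be learned *uniformly* on a ball of radius about $\delta/\sqrt d$, at nearly the query cost of one accurate gradient estimate. Table 1 lists the results.

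**Table 1.** Query complexity for problem (2), with $G$ and the initial gap suppressed.

| Target | Accuracy | Complexity | Reference |
|---|---|---|---|
| PGSP | $\epsilon=\kappa_dG+\tau$ | $\mathcal O(d^{3/2}\delta^{-1}\tau^{-3})$ | Theorem 1 |
| CGGSP | $\epsilon=(\kappa_dG+\tau)R$ | $\mathcal O(d^{3/2}\delta^{-1}\tau^{-3})$ | Theorem 1 |
| PGSP | $\epsilon<\kappa_dG$ | infinite | Theorem 2 |
| CGGSP | $\epsilon<\kappa_dGR$ | infinite | Theorem 2 |
| Within $\nu$ of a PGSP | $\epsilon\le\kappa_dG$ | $\widetilde{\mathcal O}(d^{3/2}\delta^{-1}\epsilon^{-3}+\epsilon^{-2}\log^3\frac\delta\nu)$ | Theorem 3 |
| Within $\nu$ of a PGSP | $\epsilon\le\kappa_dG/4$ | $\Omega(\epsilon^{-2}\log\frac{\delta}{\sqrt d\,\nu})$ | Theorem 4 |

### 1.1 Paper Organization

Section 2 fixes the setting, and Section 3 describes the regularity of $F_\delta$. Section 4 establishes the thresholds, and Section 5 treats accuracies below them. Section 6 covers other smoothing distributions, and Section 7 lists open questions. Related works and all proofs are in the appendix.

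## 2 Preliminaries

Throughout, $d\ge3$, $\mathcal B(x,r)$ is a closed Euclidean ball, and $c,C$ are positive absolute constants that may change between occurrences.

### 2.1 Problem Formulation

**Assumption 1.** Each $f_\xi$ is $L_\xi$-Lipschitz, and $\mathbb E L_\xi^2\le G^2$.

**Assumption 2.** The function $h$ is proper, closed and convex. We know a point $x_0$ and a finite number

$$\Delta\ge\phi(x_0)-\inf\phi+\tfrac1d\big(h(x_0)-\inf h\big)+2\delta G.$$

**Assumption 3.** There are $x^{(h)}\in\operatorname{dom}h$ and $R>0$ such that $h(x)>h(x^{(h)})+G\|x-x^{(h)}\|$ outside $\mathcal B(x^{(h)},R)$.

Assumption 3 comes from Chen et al. (2025) and is used only where stated. It implies that, for $\|g\|\le G$, the set $\mathcal L_h(g)=\arg\min_y[h(y)+\langle g,y\rangle]$ is nonempty and lies in $\mathcal B(x^{(h)},R)$.

The regularizer is known. A *query* draws a fresh sample $\xi$ and returns the values of $f_\xi$ at two chosen points.

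### 2.2 Notions of Stationarity

Let $\partial$ denote the Clarke subdifferential, or the convex subdifferential for $h$. Define

$$\mathcal G_{\gamma h}(x,g)=\frac{x-\operatorname{prox}_{\gamma h}(x-\gamma g)}\gamma,\qquad \mathcal W_h(x,g)=\sup_y\big[h(x)-h(y)+\langle g,x-y\rangle\big].$$

**Definition 1.** For problem (2), a point $x$ is

- a **$(\gamma,\epsilon)$-PGSP** if $\|\mathcal G_{\gamma h}(x,g)\|\le\epsilon$ for some $g\in\partial F_\delta(x)$;
- an **$\epsilon$-CGGSP** if $\mathcal W_h(x,g)\le\epsilon$ for some $g\in\partial F_\delta(x)$;
- **$\epsilon$-stationary** if $\|g+s\|\le\epsilon$ for some $g\in\partial F_\delta(x)$ and $s\in\partial h(x)$.

The first two are the notions of Chen et al. (2025), applied to (2). An $\epsilon$-stationary point is a $(\gamma,\epsilon)$-PGSP for every $\gamma>0$, because $\mathcal G_{\gamma h}(x,\cdot)$ is 1-Lipschitz and vanishes at $-s$.

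### 2.3 Zeroth-Order Gradient Estimation

Let $\bar F_\delta(x)$ be the average of $F$ over $\mathcal B(x,\delta)$. We use three standard facts. For the first two, see Flaxman et al. (2005) and Shamir (2017).

**Lemma 1.**

1. $\nabla\bar F_\delta(x)=\frac d\delta\mathbb E[F(x+\delta u)u]$.
2. If $f$ is $L$-Lipschitz, then $(\mathbb E|f(u)-\mathbb Ef(u)|^4)^{1/4}\le CL/\sqrt d$.
3. $\mathbb E e^{\langle v,u\rangle}\le e^{\|v\|^2/(2d)}$ for every $v$.

Set $\Psi=\frac{d-1}d\bar F_\delta$ and $b=\nabla\Psi$. By item 1 and $\kappa_d\le1/\sqrt d$, the field $b$ is $G\sqrt d/\delta$-Lipschitz. By items 1 and 2, the estimator

$$\frac{d-1}{2\delta}\big[f_\xi(x+\delta u)-f_\xi(x-\delta u)\big]u\tag{3}$$

has mean $b(x)$ and second moment at most $CdG^2$.

## 3 Regularity of the Spherical Smoothing

**Proposition 1.** Under Assumption 1, the function $N:=F_\delta-\Psi$ is $\kappa_dG$-Lipschitz. Hence $\partial F_\delta(x)\subset\mathcal B(b(x),\kappa_dG)$ for every $x$.

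**Proposition 2.** Let $D(y)=\big|\|y\|-\delta\big|$. Then $D_\delta(x)=\varphi(\|x\|)$, where $\varphi$ is continuously differentiable on $(0,\infty)$, $\varphi'(0+)=\kappa_d$, and $\varphi'(t)\ge\kappa_d$ for every $t>0$.

**Remark:** When the center moves, each point of the sphere moves partly along the sphere and partly normal to it. Averaging smooths only the first component. The second has mean relative size $\kappa_d$, and Proposition 2 shows that this constant is attained. For $F=-D$, the function $F_\delta$ has a concave conical tip, so it is neither weakly convex nor Clarke regular.

## 4 Zeroth-Order Proximal Gradient Descent and the Exact Threshold

By Proposition 1, a near-stationary point of the smooth composite function $\Psi+h$ is stationary for (2) up to an additional $\kappa_dG$. We find one with a two-point variant of the variance-reduced method of Chen et al. (2025).

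**Algorithm 1.** *Input:* $\tau\in(0,G]$.

1. Set $\gamma_0=\delta/(4dG)$, $q=\lceil C\sqrt dG/\tau\rceil$ and $T=\lceil CdG\Delta/(\delta\tau^2)\rceil$.
2. For $t=0,\dots,T-1$:
   - If $q$ divides $t$, let $g_t$ be the mean of $q^2$ independent copies of (3) at $x_t$.
   - Otherwise, let $g_t$ be $g_{t-1}$ plus the mean of $q$ independent copies of $\frac{d-1}\delta[f_\xi(x_t+\delta u)-f_\xi(x_{t-1}+\delta u)]u$.
   - Set $x_{t+1}=\operatorname{prox}_{\gamma_0h}(x_t-\gamma_0g_t)$.
3. Return a uniformly random element of $x_1,\dots,x_T$.

**Theorem 1 (Above the threshold).** Let Assumptions 1 and 2 hold and let $\tau\in(0,G]$. Algorithm 1 uses $\mathcal O(G^2\Delta d^{3/2}\delta^{-1}\tau^{-3})$ queries, and each of the following holds with probability at least $0.9$.

1. Its output is $(\kappa_dG+\tau)$-stationary.
2. Suppose also that Assumption 3 holds and $x_0=x^{(h)}$. Put $\epsilon=(\kappa_dG+\tau)R$ and run the algorithm with the regularizer $h+\frac\epsilon{2R^2}\|\cdot-x^{(h)}\|^2$. Then its output is an $\epsilon$-CGGSP of the original problem (2).

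**Theorem 2 (Below the threshold).** Consider either of the following tasks for problem (2).

1. With $h=0$, $\gamma>0$ and $\epsilon<\kappa_dG$, find a $(\gamma,\epsilon)$-PGSP.
2. With $h$ the indicator of $\mathcal B(0,R)$ and $\epsilon<\kappa_dGR$, find an $\epsilon$-CGGSP.

There is a random $G$-Lipschitz function $F$ with $F(0)-\inf F\le2\delta G$ such that every randomized algorithm with access to exact values of $F$ has probability zero of stopping with a correct answer.

**Comparison with Existing Results:** The hardness results of Zhang et al. (2020) and Chen et al. (2025, Theorem 1) concern general Lipschitz functions. Theorem 2 shows that hardness survives spherical averaging, and Theorem 1 shows that its constants are exact for every $d\ge3$. In particular, the vanishing bounds displayed in Theorems 2–5 of Chen et al. (2025) must be read with $\bar F_\delta$ in place of $F_\delta$.

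## 5 Zeroth-Order Trapping Algorithm Below the Threshold

We now ask only for a point near an $\epsilon$-stationary point. Call a continuous function $m$ an **$\eta$-model** of $H$ on $\mathcal B(x,r)$ if

$$|m(y)-(H(y)-H(x))|\le\eta r\quad\text{for all }y\in\mathcal B(x,r).$$

Put $r_0=\delta/(2\sqrt d)$.

**Proposition 3.** Let Assumption 1 hold, $0<r\le r_0$, $\eta\in(0,G]$ and $p\in(0,1)$. Put $\ell=d\log(12G/\eta)+\log(1/p)$. There is an absolute constant $C_0\ge2$ such that, for any $x$, each of the following can be constructed with probability at least $1-p$:

1. an $\eta$-model of $F_\delta$ on $\mathcal B(x,r)$, from $C\ell G^2/\eta^2$ queries;
2. an $(\eta+C_0G\sqrt d\,r/\delta)$-model of $N$ on $\mathcal B(x,r)$, from $C\ell\,(1+G^2/(d\eta^2))$ queries.

**Remark:** The costs do not depend on $r$. Spheres with different centers carry mutually singular measures, so samples from one cannot be reweighted into samples from another. Instead, we sample increments of $f_\xi$ along rays from $x$. Every nearby sphere crosses each ray once, so the same samples serve all centers.

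Given an approximate objective $\widehat\Phi$ on $\mathcal B(x,r)$, the operation **Halve** takes $x'\in\arg\min_{\mathcal B(x,r/2)}\widehat\Phi$ and returns

$$(x,r/2)\ \text{ if }\ \widehat\Phi(x)-\widehat\Phi(x')\le\widehat\Phi(x')-\min_{\mathcal B(x,r)}\widehat\Phi,\qquad (x',r/2)\ \text{ otherwise}.$$

**Algorithm 2.** *Inputs:* $\epsilon\in(0,G]$ and $\nu\in(0,\delta/2]$. Each model is built on the current ball from fresh queries.

1. Set $\eta=\epsilon/35$, $K=\lceil\Delta/(2\eta r_0)\rceil+1$, $n_1=\lceil\log_2(C_0G/\eta)\rceil$, $n=\lceil\log_2(\delta/\nu)\rceil$, $p=1/(20(K+n_1+n))$ and $(x,r)=(x_0,r_0)$.
2. Repeat at most $K$ times: build an $\eta$-model $m$ of $F_\delta$ and minimize $m+h$ over $\mathcal B(x,r)$. If the minimum is below $(m+h)(x)-4\eta r$, move $x$ to a minimizer. Otherwise go to step 3.
3. Repeat $n_1$ times: build an $(\eta/n_1)$-model $m$ of $F_\delta$ and apply Halve with $\widehat\Phi=m+h$.
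4. Let $\hat b$ be the mean of $\lceil CdG^2/\eta^2\rceil$ copies of (3) at $x$.
5. Repeat $n$ times: build a model $m$ of $N$ by Proposition 3(2) with parameter $\eta/n$, and apply Halve with $\widehat\Phi=m+\langle\hat b,\cdot\rangle+h$.
6. Return $x$.

**Theorem 3 (Approaching a stationary point).** Under Assumptions 1 and 2, with probability at least $0.9$, Algorithm 2 returns a point within distance $\nu$ of an $\epsilon$-stationary point of (2). It uses

$$\widetilde{\mathcal O}\Big(\frac{G^2\Delta d^{3/2}}{\delta\epsilon^3}+dn+\frac{G^2n^3}{\epsilon^2}\Big)$$

queries. Here $\widetilde{\mathcal O}$ hides factors polylogarithmic in $d$, $G/\epsilon$, $\Delta/(\delta\epsilon)$ and $n$. For $\epsilon\le\kappa_dG$, the last term dominates $dn$.

**Theorem 4 (The cost of precision).** Let $h=0$, $0<\epsilon\le\kappa_dG/4$ and $0<\nu\le\delta/(16\sqrt d)$. Suppose an algorithm makes at most $T$ queries. Suppose that on every instance of Assumptions 1 and 2 with $x_0=0$ and $\Delta=3\delta G$, it returns a point within $\nu$ of an $\epsilon$-stationary point of (2) with probability at least $1/2$. Then

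$$T\ge c\,\frac{G^2}{\epsilon^2}\log\frac\delta{4\sqrt d\,\nu}.$$

**Comparison with Existing Results:** For general Lipschitz functions, getting within a small constant distance of an approximately stationary point takes $\exp(\Omega(d))$ queries, even with unlimited computation (Kornowski and Shamir, 2022). Polynomial bounds are known under weak convexity (Davis and Drusvyatskiy, 2019), which $F_\delta$ can lack.

The best general composite bound is that of Li et al. (2026). Applied to (2) with Goldstein radius $\nu$, it gives $\mathcal O(d\nu^{-1}\epsilon^{-3})$ queries and controls only a convex combination of nearby subgradients. Theorem 3 locates an actual $\epsilon$-stationary point and replaces $1/\nu$ by a polylogarithm. This is a query bound: the nets and model minimizations in Algorithm 2 may take time exponential in $d$.

## 6 Other Smoothing Distributions

Let $M\subset\mathbb R^d$ be a smooth embedded submanifold without boundary, of any dimension from $0$ to $d$, and not necessarily closed. Let $Q$ be a probability measure with a finite first moment and a density with respect to volume on $M$. Write $P_u$ for the orthogonal projection onto the normal space at $u\in M$, and set

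$$F_Q(x)=\mathbb E_{u\sim Q}F(x+\delta u),\qquad\kappa(Q)=\max_{\|e\|=1}\mathbb E_{u\sim Q}\|P_ue\|.$$

**Theorem 5.** Consider finding an $\epsilon$-stationary point of $F_Q+h$ under Assumptions 1–3.

1. If $\epsilon>\kappa(Q)G$, a number of queries depending only on $Q,\delta,G,R,\epsilon$ suffices with probability $0.9$.
2. If $0\le\epsilon<\kappa(Q)G$, there are a regularizer $h$ and a random $G$-Lipschitz $F$ such that every algorithm using exact values has probability zero of stopping with a correct answer.

**Remark:** Gaussian and ball smoothing have $\kappa=0$. Finitely supported distributions, such as random signs, have $\kappa=1$. The uniform distribution on the $\ell_1$ sphere has $\kappa=1/\sqrt d$. Whenever $\dim M<d$, averaging over $e$ gives $\kappa(Q)\ge\kappa_d$. Thus the Euclidean sphere has the smallest threshold among all lower-dimensional distributions of this kind.

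## 7 Conclusion

Spherical averaging makes stationary points attainable down to accuracy $\kappa_dG$ and no further. Below that accuracy they can still be approached at a query cost polylogarithmic in the distance. We have not settled the boundary case $\epsilon=\kappa_dG$, the power of the logarithm (between 1 and 3), or the optimality of the $d^{3/2}$ terms. It is also open whether Theorem 3 can be achieved in polynomial time.

# Appendix

## A Related Works

**Nonconvex Nonsmooth Optimization:** Finite-time Goldstein guarantees begin with Zhang et al. (2020). Zeroth-order rates were obtained by Lin et al. (2022) and improved by Chen et al. (2023) and Kornowski and Shamir (2024). Li et al. (2026) and Buzaglo and Kornowski (2026) extend the rate $d\delta^{-1}\epsilon^{-3}$ to composite and constrained problems, the latter up to logarithms. Kornowski (2026) gives first-order lower bounds. These results concern Goldstein stationarity with a positive radius.

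**Borrowed Techniques:** The variance reduction in Appendix E is standard (Fang et al., 2018; Chen et al., 2023, 2025). Carmon et al. (2023) reuse one sample across a ball for Gaussian smoothing, where density ratios exist. Our random interval is an instance of randomized multilevel estimation (Rhee and Glynn, 2015). Shrinking a trap while slowly raising the tolerance follows Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023). Lemma 4(1) is the argument of Ekeland (1974). Foster et al. (2019) obtain a logarithmic lower bound for stochastic convex problems from a hidden location.

## B Supporting Lemmas

Replacing $f_\xi$ and $h$ by $f_\xi(\delta\,\cdot)/\delta$ and $h(\delta\,\cdot)/\delta$ preserves $G$ and all subgradients. It divides lengths, $\gamma$, $\Delta$ and $\mathcal W_h$ by $\delta$. **We therefore take $\delta=1$ in all proofs.**

Fix $x$ and $\|v\|\le r\le1/(2\sqrt d)$, and put $\omega=r\sqrt d\le1/2$. For a uniform unit vector $u$, define

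$$a=\langle v,u\rangle,\quad\zeta=\sqrt{1-\|v\|^2+a^2},\quad s=a+\zeta-1,\quad J=\frac{(1+s)^{d-1}}\zeta,\quad Z=1+\frac{\sqrt d\,|a|}r.$$

By Lemma 1(3), $\mathbb Ee^{kZ}\le2e^{k+k^2/2}$ for every $k>0$.

**Lemma 2.** We have $\mathbb EJ=1$ and $F_1(x+v)-F_1(x)=\mathsf T(v)+\mathsf R(v)$, where

$$\mathsf T(v)=\mathbb E[F(x+u)(J-1)],\qquad\mathsf R(v)=\mathbb E\big[(F(x+(1+s)u)-F(x+u))J\big].$$

Moreover,

$$|s-a|\le r^2,\qquad|s|\le Zr/\sqrt d,\qquad J\le e^Z,\qquad|J-1|\le\omega Ze^Z,\tag{4}$$

$$|\mathsf T(v)-\langle b(x),v\rangle|\le CG\sqrt d\,r^2.\tag{5}$$

*Proof.* The ray from the origin in direction $u$ meets the unit sphere centered at $v$ at the point $(1+s)u$. The normal there has inner product $\langle(1+s)u-v,u\rangle=\zeta$ with the ray. Thus $J$ is the area Jacobian, and $F_1(x+v)=\mathbb E[F(x+(1+s)u)J]$. This gives the decomposition, and taking $F\equiv1$ gives $\mathbb EJ=1$.

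We have $|s|\le r$, $0\le1-\zeta\le r^2$ and $|\log\zeta|\le r^2$. The first two bounds in (4) follow. Since $|\log(1+s)-s|\le r^2$,

$$|\log J-(d-1)a|\le2\omega^2,\qquad|\log J|\le\omega(Z-1)+2\omega^2\le\omega Z.$$

The inequalities $|e^y-1|\le|y|e^{|y|}$ and $|e^y-1-y|\le y^2e^{|y|}$ give the rest of (4), as well as $|J-1-(d-1)a|\le3\omega^2Z^2e^Z$.

Finally, $\mathsf T(v)-\langle b(x),v\rangle=\mathbb E[F(x+u)(J-1-(d-1)a)]$. The second factor has mean zero, so we may center the first. Cauchy–Schwarz and Lemma 1(2) give the bound $CG\omega^2/\sqrt d$, which is (5). ∎

**Lemma 3.** There are unbiased estimators of $\mathsf T(v)$ and $\mathsf R(v)$ with second moments at most $CG^2r^2$ and $CG^2r^2/d$, respectively. Each uses one query, whose points do not depend on $v$.

*Proof.* Let $u'$ be an independent copy of $u$ and set

$$\widehat{\mathsf T}(v)=[f_\xi(x+u)-f_\xi(x+u')](J-1).$$

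It is unbiased because $\mathbb EJ=1$. Given $\xi$, Cauchy–Schwarz, Lemma 1(2) and (4) bound its second moment by $C(L_\xi^2/d)\omega^2=CL_\xi^2r^2$.

For $\mathsf R$, put $\lambda=r/\sqrt d$. Consider the intervals $I=\lambda2^{-j}[i,i+1]$, with level $j\ge0$ and $i\in\mathbb Z$. Give $I$ the probability

$$\pi(I)=c\,2^{-3j/2}\big(1+\big|\lfloor i2^{-j}\rfloor\big|\big)^{-2}.$$

These weights are summable, since each level-0 interval contains $2^j$ intervals of level $j$. The constant $c$ normalizes them.

The binary expansion of $|s|/\lambda$ splits the segment between $0$ and $s$ into a family $\mathcal I(s)$ of such intervals. This family has at most $|s|/\lambda\le Z$ members of level 0 and at most one of each higher level. Draw $I=[t,t']\sim\pi$ independently of $u$, and set

$$\widehat{\mathsf R}(v)=J\operatorname{sign}(s)\frac{\mathbf 1\{I\in\mathcal I(s)\}}{\pi(I)}\big[f_\xi(x+(1+t')u)-f_\xi(x+(1+t)u)\big].$$

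Averaging over $I$ gives an absolutely convergent telescoping sum, so the estimator is unbiased. Given $u$, its second moment is at most

$$G^2J^2\sum_{I\in\mathcal I(s)}\frac{|I|^2}{\pi(I)}\le CG^2e^{2Z}\lambda^2(2+Z)^2\Big(Z+\sum_{j\ge1}2^{-j/2}\Big).$$

The expectation of the right side is at most $CG^2\lambda^2$. ∎

Call $(x,r)$ a **$\sigma$-trap** for $H$ if $H(x)<\infty$ and $H\ge H(x)-\sigma r$ on $\mathcal B(x,r)$.

**Lemma 4.**

1. If $(x,r)$ is a $\sigma$-trap for $\Phi$ and $\sigma<\epsilon$, then $\mathcal B(x,r)$ contains an $\epsilon$-stationary point.
2. Let $(x,r)$ be a $\sigma$-trap for $H$. Suppose that on $\mathcal B(x,r)$ the function $\widehat\Phi$ is lower semicontinuous and within $\eta r$ of $H$ plus a constant. Then Halve returns a $(\sigma+6\eta)$-trap for $H$, whose ball lies in $\mathcal B(x,r)$.

*Proof.* (1) Minimize $\Phi+\epsilon\|\cdot-x\|$ over the ball. Its boundary values exceed $\Phi(x)$, so a minimizer $x^*$ is interior. The sum rule for a Lipschitz function and a closed convex function (Clarke, 1990) gives $0\in\partial F_1(x^*)+\partial h(x^*)+\mathcal B(0,\epsilon)$.

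(2) The two quantities compared by Halve sum to at most $(\sigma+2\eta)r$. The smaller one bounds the possible decrease of $\widehat\Phi$ from the new center within the new ball. The decrease of $H$ is therefore at most $(\sigma/2+\eta)r+2\eta r=(\sigma+6\eta)r/2$. ∎

**Lemma 5.** Let $H$ be a continuous function, let $\theta\in\mathbb R^d$ have a law without atoms, and let $\beta>0$. There is a random $\beta$-Lipschitz function $V$ with $|V|\le\beta$, independent of $\theta$, with the following property. Any algorithm that evaluates $H(\cdot-\theta)+V$ exactly has probability zero of stopping with output $\theta$.

*Proof.* Enumerate the tents $w_k(y)=(\rho_k-\|y-p_k\|)_+$ with rational centers and rational radii $\rho_k\in(0,1]$. Let $\widetilde V=\sum_k2^{-k}z_kw_k$, with independent standard Gaussians $z_k$.

First use $\widetilde V$ in place of $V$. Fix the algorithm's random seed, and assume without loss of generality that it never repeats a point. At each new point, some tent is nonzero while vanishing at all earlier points. So, given $\theta$ and the past, the next answer is Gaussian with positive variance. The first $j$ answers therefore have a density on $\mathbb R^j$.

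Let $A_{j,\theta}\subset\mathbb R^j$ be the set of answer sequences on which the algorithm stops after $j$ evaluations with output $\theta$. For fixed $j$ these sets are disjoint, so only countably many have positive Lebesgue measure. Hence the success probability is zero for all but countably many $\theta$. Averaging over $\theta$ and the seed gives zero.

Now let $V$ be $\widetilde V$ conditioned on $\sum_k2^{-k}|z_k|\le\beta$. This event has positive probability, so conditioning preserves null events. ∎

## C Proof of Proposition 1

Apply Lemma 2 with $r=\|v\|\to0$. Then $\mathsf T(v)=\Psi(x+v)-\Psi(x)+O(\|v\|^2)$ and

$$|\mathsf R(v)|\le G\,\mathbb E[|s|J]=\kappa_dG\|v\|+O(\|v\|^2).$$

Thus the Lipschitz function $N$ has gradient norm at most $\kappa_dG$ wherever it is differentiable, so it is $\kappa_dG$-Lipschitz. Since $\Psi$ is continuously differentiable, $\partial F_1=b+\partial N$. ∎

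## D Proof of Proposition 2

By symmetry, $\varphi(t)=\mathbb E\big|\|te_1+u\|-1\big|$. For $t>0$, dominated convergence gives

$$\varphi'(t)=\mathbb E\Big[\operatorname{sign}(t+2u_1)\frac{t+u_1}{\|te_1+u\|}\Big].$$

This is continuous in $t$ and tends to $\kappa_d$ as $t\downarrow0$.

In this proof put $a=|u_1|$ and $k_a(z)=z/\sqrt{z^2+1-a^2}$. The function $k_a$ is odd and increasing, $k_a(a)=a$, and $k_a'(z)$ decreases in $|z|$. Pairing the two signs of $u_1$ gives $\varphi'(t)-\kappa_d=\mathbb EH_t(a)$, where

$$H_t(a)=\tfrac12\big[k_a(t+a)+\operatorname{sign}(t-2a)\,k_a(t-a)\big]-a.$$

If $a<t/2$, then $t\pm a\ge a$, so $H_t(a)\ge0$. This settles $t\ge2$. If $a>t/2$, then

$$H_t(a)=\tfrac12\int_0^t[k_a'(a+z)-k_a'(a-z)]\,dz\le0.$$

The density $p_d(a)\propto(1-a^2)^{(d-3)/2}$ is nonincreasing on $[0,1]$. So for $t<2$,

$$\mathbb EH_t(a)\ge p_d(t/2)\int_0^1H_t(a)\,da.$$

The function $H_t$ does not depend on $d$, and $p_3\equiv1$. The last integral therefore equals $\varphi'(t)-1/2$ computed in dimension 3. There $\|te_1+u\|$ has density $\rho/(2t)$ on $[|1-t|,1+t]$, and integration gives

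$$\varphi(t)=\frac t2\quad(t\le1),\qquad\varphi(t)=\frac{t^2}3-\frac t2+1-\frac1{3t}\quad(1\le t\le2).$$

In both ranges $\varphi'(t)\ge1/2$, since $2t+t^{-2}\ge3$. ∎

## E Proof of Theorem 1

Put $L=dG$, so that $b$ is $L$-Lipschitz and $\gamma_0=1/(4L)$. Since $\Psi+h=\frac{d-1}d(\bar F_1+h)+\frac1dh$, its initial gap is at most $\Delta$. Write

$$e_t=g_t-b(x_t),\qquad v_t=x_{t+1}-x_t,\qquad s_t=-g_t-4Lv_t\in\partial h(x_{t+1}).$$

Smoothness of $\Psi$ and convexity of $h$ give

$$(\Psi+h)(x_{t+1})-(\Psi+h)(x_t)\le\langle b(x_t)+s_t,v_t\rangle+\frac L2\|v_t\|^2\le\frac{\|e_t\|^2}{2L}-3L\|v_t\|^2.$$

Let $X$ and $Y$ be the averages over $t<T$ of $\mathbb E\|e_t\|^2$ and $L^2\mathbb E\|v_t\|^2$. Summing gives $3Y\le L\Delta/T+X/2$.

Each difference estimator has conditional mean $b(x_t)-b(x_{t-1})$ and second moment at most $L^2\|v_{t-1}\|^2$. The errors within a period form a martingale, so

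$$\mathbb E\|e_t\|^2\le\frac{CdG^2}{q^2}+\frac{L^2}q\sum_{j=q\lfloor t/q\rfloor}^{t-1}\mathbb E\|v_j\|^2.$$

Hence $X\le CdG^2/q^2+Y$, and so $X+Y\le C(L\Delta/T+dG^2/q^2)$.

Now $\|b(x_{t+1})+s_t\|\le\|e_t\|+5L\|v_t\|$. Take the constants in $T$ and $q$ large enough. By Markov's inequality, with probability $0.9$ the output $x$ has some $s\in\partial h(x)$ with $\|b(x)+s\|\le\tau$. Proposition 1 then gives item 1. The number of queries is at most $q^2+2qT=\mathcal O(G^2\Delta d^{3/2}\tau^{-3})$.

For item 2, the added quadratic vanishes at $x_0$ and is nonnegative, so the initial gap does not increase. Put $\mu=\epsilon/R$ and $z=(x-x^{(h)})/R$, and take $g\in\partial F_1(x)$. The argument above gives $s\in\partial h(x)$ with $g+s+\mu z=\mu w$ for some $\|w\|\le1$.

Since $\|g\|\le G$, we can take $y=x^{(h)}+Ry'\in\mathcal L_h(g)$ with $\|y'\|\le1$. Then

$$\mathcal W_h(x,g)\le\langle g+s,x-y\rangle=\epsilon\langle w-z,z-y'\rangle\le\frac\epsilon4\|w-y'\|^2\le\epsilon.\qquad∎$$

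## F Proof of Theorem 2

Let $\beta,\rho>0$ be small, and let $\theta$ be uniform on $\mathcal B(0,\rho)$. With $V$ from Lemma 5, set

$$F=(G-\beta)D(\cdot-\theta)+V.$$

This function is $G$-Lipschitz, and $F(0)-\inf F\le2G$.

By Proposition 2, at any $x\ne\theta$ every $g\in\partial F_1(x)$ is within $\beta$ of a vector

$$g_0=\sigma\frac{x-\theta}{\|x-\theta\|},\qquad\sigma\ge(G-\beta)\kappa_d.$$

In task 1, $\|\mathcal G_{\gamma h}(x,g)\|=\|g\|\ge(G-\beta)\kappa_d-\beta$.

In task 2, the gap is infinite outside $\mathcal B(0,R)$. Inside, $\mathcal W_h(x,g)=\langle g,x\rangle+R\|g\|$ is $2R$-Lipschitz in $g$, and $\langle g_0,x\rangle\ge-\sigma\rho$. Hence

$$\mathcal W_h(x,g)\ge(G-\beta)\kappa_d(R-\rho)-2R\beta.$$

For small $\beta$ and $\rho$, the relevant bound exceeds $\epsilon$. The only possible correct answer is then $\theta$, and Lemma 5 applies. ∎

## G Proof of Proposition 3

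Take an $\eta r/(4G)$-net $\mathcal N\subset\mathcal B(0,r)$ with at most $(12G/\eta)^d$ points.

We use the median of means. If an estimator has variance at most $\sigma^2$, the mean of $\lceil4\sigma^2/t^2\rceil$ copies has error at most $t$ with probability at least $3/4$. By Hoeffding's inequality, the median of $k$ such means fails with probability at most $e^{-k/8}$.

Apply this to the estimators of Lemma 3 with $t=\eta r/4$ and $k=\lceil C\ell\rceil$. The same queries serve every $v\in\mathcal N$. By a union bound, with probability $1-p$ all the estimates are accurate to $\eta r/4$. Estimating $\mathsf T$ costs $C\ell G^2/\eta^2$ queries, and estimating $\mathsf R$ costs $C\ell(1+G^2/(d\eta^2))$.

For item 1, let $E(v)$ be the sum of the two estimates and set

$$m(y)=\min_{v\in\mathcal N}\big[E(v)+G\|y-x-v\|\big].$$

Since $F_1$ is $G$-Lipschitz, the error of $m$ is at most $\eta r/2+2G\cdot\eta r/(4G)=\eta r$.

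For item 2, (5) and the Lipschitz continuity of $b$ give

$$|N(x+v)-N(x)-\mathsf R(v)|\le C_0G\sqrt d\,r^2.$$

As $N$ is also $G$-Lipschitz, the same formula for $m$ works with $E(v)$ the estimate of $\mathsf R(v)$ alone. ∎

## H Proof of Theorem 3

With probability at least $0.9$, every model is valid and the estimate in step 4 has error at most $\eta$. We work on this event.

**Step 2.** Each move lowers $\Phi$ by more than $2\eta r_0$, and $\Phi(x_0)-\inf\Phi\le\Delta$. So the stopping test is met within $K$ repetitions. At that point $(x,r_0)$ is a $6\eta$-trap for $\Phi$.

**Step 3.** By Lemma 4(2), this step ends with a $12\eta$-trap $(x_1,r_1)$. The choice of $n_1$ gives $C_0G\sqrt d\,r_1\le\eta$.

**Step 4.** Put $\Phi'=N+\langle\hat b,\cdot\rangle+h$. Then $\Phi=\Phi'+\Psi-\langle\hat b,\cdot\rangle$. On $\mathcal B(x_1,r_1)$ we have $\|b-\hat b\|\le\eta+G\sqrt d\,r_1\le2\eta$. Switching between $\Phi$ and $\Phi'$ therefore changes the parameter of any trap inside this ball by at most $2\eta$. In particular, $(x_1,r_1)$ is a $14\eta$-trap for $\Phi'$.

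**Step 5.** At radius $2^{-j}r_1$, the model has accuracy $\eta/n+2^{-j}\eta$. These accuracies sum to at most $3\eta$ over $0\le j<n$. By Lemma 4(2), we end with a $32\eta$-trap for $\Phi'$, hence a $34\eta$-trap for $\Phi$. Its radius is at most $\nu$, and $34\eta<\epsilon$. Lemma 4(1) gives the required stationary point.

**Query count.** By Proposition 3, step 2 costs $\widetilde{\mathcal O}(KdG^2/\epsilon^2)$ queries, where $K=\mathcal O(\sqrt d\,\Delta/\epsilon)$. Steps 3 and 4 cost $\widetilde{\mathcal O}(dG^2/\epsilon^2)$. Step 5 costs $\widetilde{\mathcal O}(n(d+G^2n^2/\epsilon^2))$. ∎

## I Proof of Theorem 4

**The instances.** Put $\alpha=2\epsilon/\kappa_d\le G/2$ and $\rho=1/(4\sqrt d)$. For $\|\theta\|\le\rho$, define

$$F^\theta(y)=\alpha\big|\max\{\|y-\theta\|,\tfrac14\}-1\big|=\alpha D(y-\theta)-\alpha(\tfrac14-\|y-\theta\|)_+.$$

A ball of radius $1/4$ contains at most a fraction $4^{1-d}\le\kappa_d/4$ of any unit sphere, by monotonicity of the surface area of convex bodies. So the spherical average of the last term is $\alpha\kappa_d/4$-Lipschitz. By Proposition 2, away from $\theta$ all subgradients of the spherical average of $F^\theta$ have norm at least $3\alpha\kappa_d/4>\epsilon$. The algorithm must therefore locate $\theta$ within distance $\nu$.

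Let $\chi(y)=(\|y\|,\,y/\sqrt d)\in\mathbb R^{d+1}$. For a standard Gaussian $\xi=(\xi_0,\xi')\in\mathbb R\times\mathbb R^{d+1}$, set

$$f_\xi(y)=F^\theta(y)+\tfrac G4\big(\xi_0+\langle\xi',\chi(y)\rangle\big).$$

Then $(\mathbb EL_\xi^2)^{1/2}\le\alpha+G/2\le G$, and Assumption 2 holds with $\Delta=3G$.

**Information in one query.** Consider query points $y\ne y'$ with $\|y\|\le\|y'\|$. (A query with equal points gives no more information.) Put $\Lambda=\|\chi(y')-\chi(y)\|$ and $E=F^\theta-F^0$. We claim that

$$|E(y')-E(y)|\le\frac{C\alpha\Lambda}{1+\|y\|}.\tag{6}$$

Let $y''=\|y\|\,y'/\|y'\|$. Then $\|y'-y''\|=\|y'\|-\|y\|$ and $\|y''-y\|\le\|y'-y\|$. The squared distances from $\theta$ to $y$ and to $y''$ differ by at most $2\rho\|y''-y\|$, and $t\mapsto\sqrt{\max\{t,1/16\}}$ is 2-Lipschitz. Therefore

$$|F^\theta(y')-F^\theta(y)|\le\alpha\big(\|y'\|-\|y\|+4\rho\|y'-y\|\big)\le2\alpha\Lambda.$$

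The same holds for $F^0$, which proves (6) when $\|y\|\le2$.

For $\|z\|\ge2$ we have $E(z)=\alpha(\|z-\theta\|-\|z\|)$, so $\|\nabla E(z)\|\le2\alpha\rho/\|z\|$. When $\|y\|>2$, integrate along the segment from $y'$ to $y''$ and then along a shortest arc from $y''$ to $y$. This path has length at most $C\|y'-y\|$, which proves (6).

Now set

$$w=\frac{E(y')-E(y)}{\Lambda^2}\big(\chi(y')-\chi(y)\big),\qquad w_0=E(y)-\langle w,\chi(y)\rangle.$$

Then $E=w_0+\langle w,\chi\rangle$ at both query points. By (6) and $|E|\le\alpha\rho$, we have $\|(w_0,w)\|\le C\alpha$. Thus changing the instance from $0$ to $\theta$ has the same effect on this query as shifting $\xi$ by a vector of norm at most $C\alpha/G$. The two answer laws have Kullback–Leibler divergence at most $C\alpha^2/G^2\le Cd\epsilon^2/G^2$.

**Conclusion.** Draw $\theta$ uniformly from $\mathcal B(0,\rho)$. On instance $\theta$, the output is within $\nu$ of $\theta$ with probability at least $1/2$. On instance $0$, the output is independent of $\theta$, so this probability is at most $(\nu/\rho)^d$. The chain rule and data processing give

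$$CTd\epsilon^2/G^2\ge\tfrac d2\log(\rho/\nu)-\log2\ge\tfrac d4\log(\rho/\nu),$$

where the last step uses $\rho/\nu\ge4$. ∎

## J Proof of Theorem 5

**Proof of Item 1:** Put $\tau=(\epsilon-\kappa(Q)G)/3$. Choose a probability measure $\widetilde Q$ whose density $\tilde q$ on $M$ is smooth, compactly supported, and within $\tau/G$ of the density of $Q$ in $L^1$. Then $F_Q-F_{\widetilde Q}$ is $\tau$-Lipschitz.

For $e\in\mathbb R^d$, let $X_e(u)=\tilde q(u)(I-P_u)e$, a compactly supported tangent field. Define $b_Q$ by

$$\langle b_Q(x),e\rangle=-\int_MF(x+u)\operatorname{div}_MX_e(u)\,d\mathrm{vol}(u).$$

If $F$ is smooth, the divergence theorem gives $b_Q(x)=\mathbb E_{\widetilde Q}[(I-P_u)\nabla F(x+u)]$. Hence $\|b_Q\|\le G$, and for unit $e$ and $t>0$,

$$\Big|F_{\widetilde Q}(x+te)-F_{\widetilde Q}(x)-\int_0^t\langle b_Q(x+ze),e\rangle\,dz\Big|\le(\kappa(Q)G+\tau)t.$$

Both inequalities pass to uniform limits, so mollification extends them to all $G$-Lipschitz $F$. The field $b_Q$ is Lipschitz, with a constant depending only on $G$ and $\widetilde Q$. It follows that

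$$\partial F_Q(x)\subset\mathcal B(b_Q(x),\kappa(Q)G+2\tau).$$

Since $\operatorname{div}_MX_e$ integrates to zero, we may replace $F(x+u)$ by $F(x+u)-F(x)$ in the definition. Sampling $u$ uniformly from the support of $\tilde q$ then gives an unbiased one-query estimator of $b_Q(x)$ with uniformly bounded variance.

Estimate $b_Q$ on a fine finite net of $\mathcal B(x^{(h)},R)$, interpolate with a partition of unity, and project onto $\mathcal B(0,G)$. With probability $0.9$, this gives a continuous field $\hat b$ that is uniformly within $\tau$ of $b_Q$.

The map $x\mapsto\mathcal L_h(\hat b(x))$ has a closed graph and nonempty convex values in $\mathcal B(x^{(h)},R)$. By Kakutani's theorem it has a fixed point, which we return. There $-\hat b(x)\in\partial h(x)$, so $x$ is stationary with accuracy $\kappa(Q)G+3\tau=\epsilon$.

**Proof of Item 2:** Here $\kappa(Q)>0$, so $\dim M<d$. Let the unit vector $e$ attain $\kappa(Q)$, and put $H=\operatorname{dist}(\cdot,M)$.

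Call $v$ *good* if $H$ is differentiable at $v+u$ for $Q$-almost every $u$. In that case $\nabla H_Q(v)=\mathbb E_Q\nabla H(v+u)$. Almost every $v$ is good, by the theorems of Rademacher and Fubini.

Take good points $v_k\to0$ with $v_k/\|v_k\|\to e$. Fix $u\in M$ such that $H$ is differentiable at every $u+v_k$. Near $u$, the nearest-point map $\Pi$ onto $M$ is smooth, with derivative $I-P_u$ at $u$. Also, $H$ is not differentiable on $M$. Hence for large $k$,

$$\nabla H(u+v_k)=\frac{n_k}{\|n_k\|},\qquad n_k=u+v_k-\Pi(u+v_k)=P_uv_k+o(\|v_k\|).$$

If $P_ue\ne0$, this gives $\langle\nabla H(u+v_k),e\rangle\to\|P_ue\|$. If $P_ue=0$, the same limit holds because $n_k$ is normal to $M$ at a point tending to $u$. Dominated convergence yields $\langle\nabla H_Q(v_k),e\rangle\to\kappa(Q)$. The same argument applies to $-e$.

A Clarke subdifferential is generated by limits of gradients taken outside any null set (Clarke, 1990). So for any $\tau>0$ there is $t_0\in(0,R]$ such that

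$$\operatorname{sign}(t)\langle g,e\rangle\ge\kappa(Q)-\tau\quad\text{for all }0<|t|\le t_0\text{ and }g\in\partial H_Q(te).$$

Let $h$ be the indicator of the segment $\{te:|t|\le t_0/2\}$, and let $\theta$ be uniform on this segment. With $V$ from Lemma 5, set $F=(G-\beta)H(\cdot-\theta)+V$.

At a feasible $x\ne\theta$, every $s\in\partial h(x)$ satisfies $\langle s,x-\theta\rangle\ge0$. So every $g\in\partial F_Q(x)$ satisfies

$$\|g+s\|\ge(G-\beta)(\kappa(Q)-\tau)-\beta.$$

This exceeds $\epsilon$ for small $\beta$ and $\tau$. Only $\theta$ can be a correct answer, and Lemma 5 applies. ∎
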